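# Which Steady-State Generalized Nash Equilibria Can Be Robust Turnpikes? An Index Criterion for Convex Games with Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic game can have several steady-state generalized Nash equilibria (GNEs). We ask which of them can be a turnpike. We consider smooth games with contracting dynamics, compact convex input constraints, and costs that are strongly convex in each agent's own inputs. A turnpike is called robust if approximate equilibria also follow it. We show that a finite set of hyperbolic variational steady-state GNEs with distinct states can be a robust turnpike only if it contains a saddle whose fixed point index in the steady-state game is $+1$. Otherwise, input prices of size $\delta$ produce equilibria, on arbitrarily long horizons $N$, that avoid the set for order $N/\log(1/\delta)$ steps. This order cannot be improved in general. Conversely, every regular interior equilibrium of index $+1$ is the robust turnpike of some dynamic game with the same steady-state game. In an example, the socially optimal equilibrium is excluded and the socially worst ones are attainable.

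**Keywords:** dynamic games, generalized Nash equilibria, turnpike property, fixed point index, equilibrium selection

## 1 Introduction

Game-theoretic model predictive control coordinates self-interested agents by repeatedly solving a finite-horizon generalized Nash equilibrium problem (GNEP). Its analysis depends on where the predicted trajectories spend their time.

In dissipative optimal control, optimal and nearly optimal trajectories stay close to the cheapest steady state for all but boundedly many steps [1]. Hall, Dörfler and Faulwasser [2] study this turnpike property for GNEPs, with a steady-state GNE in place of the cheapest steady state. They relate it to strict dissipativity and construct linear end penalties under which the constant trajectory is an equilibrium. They also note that the steady-state GNE need not be unique. Since a game has no common objective that ranks its equilibria, we ask: *what does the steady-state game say about which of its equilibria can be the turnpike?*

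Turnpike theorems for games typically assume monotonicity, from the diagonal concavity of [3] to the displacement monotonicity of [4]. Without monotonicity, the closest results concern unconstrained linear-quadratic games. They count the stable roots of the optimality system, through Riccati equations [5, 6] or winding numbers [7, 8]. We prove that the correct root count is necessary for a robust hyperbolic turnpike in our nonlinear, constrained setting. We also find a second, global obstruction, which applies even when the root count is correct.

This obstruction is the fixed point index, which has a long history in static games. Equilibria of index $-1$ are unstable under adjustment dynamics [9], an observation behind McLennan's index $+1$ principle [10]. A regular equilibrium of a finite game can be made unique by adding inferior replies exactly when its index is $+1$ [11]. A similar sign condition governs delayed feedback control [12, 13]. Our agents follow no adjustment rule: they solve a two-point boundary value problem, possibly with many solutions. We are not aware of an earlier index criterion for turnpikes in games.

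For smooth games with contracting dynamics, compact convex input constraints, no state constraints, and strong convexity in each agent's own inputs, we make three contributions.

1. A finite robust turnpike set of hyperbolic variational steady-state GNEs with distinct states must contain a saddle of index $+1$. We quantify the failure otherwise (Theorem 1).
2. An interior steady-state GNE is a robust turnpike, with a quadratic rate, for some game with the same steady-state game if and only if it is regular with index $+1$ (Theorems 2 and 3).
3. Examples show that the bound of Theorem 1 has the optimal order, that robustness cannot be dropped, and that social cost does not decide the matter.

Section 2 gives the setting. Section 3 proves the obstruction and Section 4 its converse. Section 5 contains the examples.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathcal B_r(y)$ for an open ball. For a finite sequence of vectors, $\|\cdot\|_p$ is the $\ell^p$ norm of their Euclidean norms. A matrix is Schur if its spectral radius is below one. The letter $c$ denotes positive constants that may change between occurrences and do not depend on the horizon or the initial state.

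## 2 Finite-Horizon and Steady-State GNEPs

Agents $v=1,\dots,M$ choose the components $u_k^v$ of the input $u_k\in\mathbb R^m$ of
$$x_{k+1}=f(x_k,u_k),\qquad x_0=\mathbf x\in\mathbb X_0\subset\mathbb R^n,$$
where $\mathbb X_0$ is nonempty and compact. The local and shared constraints are $u_k\in\mathbb U\subseteq\mathbb U^1\times\dots\times\mathbb U^M$, with all these sets nonempty, compact and convex. Agent $v$ minimizes
$$J_N^v(u)=\sum_{k=0}^{N-1}\ell^v(x_k,u_k)+V^v(x_N).$$
The end penalty $V^v$ may be zero.

**Assumption 1 (Smoothness and contraction).** The functions $f,\ell^v,V^v$ are $C^2$. In some induced matrix norm, $\|f_x(x,u)\|\le\theta<1$ for all $(x,u)$.

**Assumption 2 (Convexity).** There is $\mu>0$ such that $J_N^v(\cdot,u^{-v})$ is $\mu$-strongly convex on $(\mathbb U^v)^N$ for all $v$, $N$, $\mathbf x\in\mathbb X_0$, and all $u^{-v}$ with values in $\prod_{j\ne v}\mathbb U^j$.

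**Definition 1 (Approximate and priced equilibria).** A sequence $u\in\mathbb U^N$ is a *variational $\rho$-GNE* if
$$\sum_v\big[J_N^v(u)-J_N^v(\hat u^v,u^{-v})\big]\le\rho\qquad\text{for all }\hat u\in\mathbb U^N .$$
Given $\pi\in(\mathbb R^m)^N$, a *$\pi$-priced GNE* is a variational $0$-GNE for the costs $J_N^v+\sum_k(\pi_k^v)^\top u_k^v$.

The case $\rho=0$ gives the usual variational equilibria [14]. Every variational $\rho$-GNE is a $\rho$-GNE as in [2, Def. 5], meaning that no agent can gain more than $\rho$ by a feasible deviation. If $\mathbb U$ is a product, every $\rho$-GNE is a variational $M\rho$-GNE.

By Assumption 1, $x=f(x,u)$ has a unique solution $\bar x(u)$, which is $C^2$. The *steady-state game* has the constraint $u\in\mathbb U$ and the costs
$$\bar\ell^v(u)=\ell^v(\bar x(u),u)=\lim_{N\to\infty}J_N^v(u,\dots,u)/N .$$
Thus $\bar\ell^v$ is $\mu$-strongly convex in $u^v\in\mathbb U^v$. Put $F=\operatorname{col}(\nabla_{u^v}\bar\ell^v)_v$, and let $\Pi$ be the projection onto $\mathbb U$.

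A pair $\sigma=(x_\sigma,u_\sigma)$ is a *variational steady-state GNE* if $x_\sigma=\bar x(u_\sigma)$ and $u_\sigma=\Pi(u_\sigma-F(u_\sigma))$. In the interior of $\mathbb U$, the steady-state GNEs are exactly the zeros of $F$, and all are variational. Such a zero is *regular* if $DF$ is invertible there.

For a finite set $\Sigma$ of steady states and $u\in\mathbb U^N$, let
$$\nu_\varepsilon(u)=\#\{0\le k<N:\operatorname{dist}((x_k,u_k),\Sigma)>\varepsilon\}.$$

**Definition 2 (Robust turnpike).** The set $\Sigma$ is a *robust turnpike* if for every $\varepsilon>0$ there are $\rho>0$ and $C$ such that $\nu_\varepsilon(u)\le C$ for all $N$, all $\mathbf x\in\mathbb X_0$ and all variational $\rho$-GNEs $u$. It is *quadratic* if one can take $C=C_0/\varepsilon^2$, with $\rho$ and $C_0$ independent of $\varepsilon$.

For a single point, this is the measure turnpike of [2, Def. 4], required of approximate solutions as in optimal control [1]. The tolerance $\rho$ covers the whole horizon and may be arbitrarily small. Requiring the bound of all $\rho$-GNEs is a stronger demand, so our necessary conditions apply to that version too.

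## 3 An Index Obstruction to Turnpikes

### 3.1 The KKT system and the index

Let $\mathcal L^v(x,u,\lambda^v)=\ell^v(x,u)+(\lambda^v)^\top f(x,u)$. Collect the variables of one time step in $w=(x,u,\lambda)\in\mathbb R^d$, where $d=n+m+Mn$. Define
$$H(w,w')=\begin{pmatrix}u-\Pi\big(u-\operatorname{col}(\nabla_{u^v}\mathcal L^v(x,u,\lambda'^v))_v\big)\\ \lambda-\operatorname{col}(\nabla_x\mathcal L^v(x,u,\lambda'^v))_v\\ x'-f(x,u)\end{pmatrix}.$$
For a sequence $w=(w_0,\dots,w_N)$, the KKT residual has the $N+2$ blocks
$$R_N(w)=\Big(x_0-\mathbf x,\ H(w_0,w_1),\dots,H(w_{N-1},w_N),\ \big(u_N,\ \lambda_N-\operatorname{col}(\nabla V^v(x_N))_v\big)\Big).$$
Here $u_N$ is a dummy variable. The equations appear in the same order as the variables $x_0,u_0,\lambda_0,x_1,\dots$.

The *lift* of $u\in\mathbb U^N$ is the sequence $w$ that satisfies all these equations except possibly those containing $\Pi$. Likewise, a variational steady-state GNE $\sigma$ extends uniquely to a point $w_\sigma$ with $H(w_\sigma,w_\sigma)=0$.

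Suppose that $\Pi$ is differentiable at $u_\sigma-F(u_\sigma)$, with derivative $P$. This holds with $P=I$ at interior equilibria, and it holds for polytopes under strict complementarity. Let $\mathcal P(z)=\partial_wH+z\,\partial_{w'}H$, $A=f_x$, $B=f_u$ and $B^v=f_{u^v}$, with all derivatives taken at the steady state. Eliminating the state and costates by a Schur complement, as in [8, Thm. 1], gives
$$\det\mathcal P(z)=(-1)^{n(d-n)}\det(zI-A)\,\det(I-zA^\top)^M\det\big(I-P+PG(z)\big).\tag{1}$$
With $X=(zI-A)^{-1}B$, block row $v$ of $G(z)$ is
$$\mathcal L^v_{u^vu}+\mathcal L^v_{u^vx}X+z(B^v)^\top(I-zA^\top)^{-1}\big(\mathcal L^v_{xu}+\mathcal L^v_{xx}X\big).$$
Differentiating the steady-state equations for $x$ and $\lambda$ with respect to $u$ shows that $G(1)=DF(u_\sigma)$.

**Definition 3 (Saddles and index).** The equilibrium $\sigma$ is *hyperbolic* if $P$ exists and $\det\mathcal P$ has no zero on the unit circle. It is a *saddle* if, in addition, $\det\mathcal P$ has exactly $n$ zeros in the open unit disc, counted with multiplicity. Its *index* is
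$$\operatorname{ind}\sigma=\operatorname{sign}\det\big(I-P+P\,DF(u_\sigma)\big),$$
provided this determinant is nonzero.

This is the fixed point index of $u\mapsto\Pi(u-F(u))$, so it depends only on the steady-state game. By (1), it is defined for every hyperbolic $\sigma$. Moreover, a hyperbolic $\sigma$ is a saddle exactly when $\det(I-P+PG(z))$ has winding number zero along the unit circle.

### 3.2 Two preparatory lemmas

Let $\Sigma$ be a nonempty finite set of variational steady-state GNEs with pairwise distinct states. For a sequence $w$, put
$$C_\gamma(w)=\#\{k:|w_k-w_\sigma|>\gamma\text{ for all }\sigma\in\Sigma\}.$$

**Lemma 1 (Approximate KKT points).** *Let Assumptions 1 and 2 hold.*

*(i) If $\|R_N(w)\|_\infty\le1$, then $\|w\|_\infty\le c$. On all large balls, $R_N$ has Brouwer degree $1$ at $0$.*

*(ii) If $\|R_N(w)\|_\infty\le1$, there are prices $\pi$ and a $\pi$-priced GNE whose lift $\tilde w$ satisfies $\|\pi\|_p+\|\tilde w-w\|_p\le c\|R_N(w)\|_p$ for $p=2,\infty$.*

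*(iii) A $\pi$-priced GNE is a variational $\rho$-GNE with $\rho=\|\pi\|_2^2/(2\mu)$.*

*(iv) For every $\gamma>0$ there are $\varepsilon>0$ and $l\in\mathbb N$, independent of $N$ and $\mathbf x$, such that the lift $w$ of any $u\in\mathbb U^N$ satisfies $C_\gamma(w)\le l(\nu_\varepsilon(u)+1)$.*

The proof is in Appendix A.

**Lemma 2 (Local normal form).** *Let $\sigma$ be hyperbolic, and let $\det\mathcal P$ have $s$ zeros in the unit disc. There are real invertible matrices $S,T$ such that the following holds in the coordinates $w=w_\sigma+T(a,b)$, $a\in\mathbb R^s$, $b\in\mathbb R^{d-s}$, with*
$$H_\sigma(w,w'):=S^{-1}(b,a').$$

*(i) If $\sigma$ is a saddle, then $\operatorname{sign}(\det S\det T)=\operatorname{ind}\sigma$.*

*(ii) There are $\vartheta\in(0,1)$ and norms $|\cdot|_\sigma$ on the two factors such that, for $w,w'$ near $w_\sigma$ and $\tau\in[0,1]$,*
$$\max\{|b|_\sigma,|a'|_\sigma\}\le\vartheta\max\{|a|_\sigma,|b|_\sigma,|a'|_\sigma,|b'|_\sigma\}+c\,\big|\big((1-\tau)H+\tau H_\sigma\big)(w,w')\big|.\tag{2}$$

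*Proof.* By the Weierstrass normal form [15, Ch. XII], the regular pencil $\mathcal P$ is equivalent over $\mathbb R$ to $\operatorname{diag}(zI-A_0,\,I-zA_\infty)$ with $A_\infty$ nilpotent. Split $A_0$ into its stable and unstable parts, and multiply the unstable block of the pencil by minus the inverse of the unstable part. After reordering the rows, we obtain Schur matrices $A_\pm$ with
$$S\,\mathcal P(z)\,T=\begin{pmatrix}0&I-zA_+\\ zI-A_-&0\end{pmatrix}.$$
For $s=n$ and $z=1$, the determinant on the right has sign $(-1)^{n(d-n)}$. Comparison with (1) gives (i). Furthermore,
$$S\big((1-\tau)H+\tau H_\sigma\big)=(b,a')-(1-\tau)\big[(A_+b',A_-a)+o(|w-w_\sigma|+|w'-w_\sigma|)\big].$$
Norms in which $A_\pm$ are strict contractions give (ii). $\square$

### 3.3 The obstruction

**Theorem 1 (Robust turnpike $\Rightarrow$ saddle of index $+1$).** *Let Assumptions 1 and 2 hold. Let $\Sigma$ be a nonempty finite set of hyperbolic variational steady-state GNEs with pairwise distinct states, none of which is a saddle of index $+1$. Then there are $\varepsilon,\kappa>0$ such that the following holds for all $\mathbf x\in\mathbb X_0$ and all integers $\bar N\ge5$.*

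*(i) For every $\delta\in(0,\frac12]$ there are a horizon $N\in[\frac45\bar N,\bar N]$, prices with $\|\pi\|_\infty\le\delta$, and a $\pi$-priced GNE $u$ with*
$$\nu_\varepsilon(u)\ge\frac{\kappa\bar N}{\log(1/\delta)}-1 .$$

*(ii) For every $\rho>0$ there are a horizon $N\in[\frac45\bar N,\bar N]$ and a variational $\rho$-GNE $u$ with*
$$\nu_\varepsilon(u)\ge\frac{\kappa\bar N}{\log(2+\bar N/\rho)}-1 .$$

*In particular, $\Sigma$ is not a robust turnpike.*

The idea is that the signed number of equilibria equals one for every horizon. A long stay at a non-saddle contributes nothing to this number, and each additional step at a saddle multiplies a contribution by the index. If all saddles have index $-1$, the total must therefore change sign as the horizon grows.

*Proof.* Fix $\gamma\in(0,1)$ so small that the closed $\gamma$-balls around the points $w_\sigma$ are disjoint and (2) holds on each, with a common $\vartheta$. Since the states are distinct, we may also require
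$$|H(w,w')|\ge\gamma\quad\text{if $w,w'$ lie in two different such balls.}\tag{3}$$
Put $r=r_0\delta$, where $r_0>0$ is a sufficiently small constant. The constants $c$ below do not depend on $r$.

**Step 1: Decoupling near $\Sigma$.** Choose a smooth map $\hat H$ with $|\hat H-H|\le r^2$ everywhere. Choose smooth cutoffs $\tau_\sigma$ with values in $[0,1]$, equal to one on $\mathcal B_{2r}(w_\sigma)^2$ and supported in $\mathcal B_{3r}(w_\sigma)^2$. Set
$$\tilde H=\sum_\sigma\tau_\sigma H_\sigma+\Big(1-\sum_\sigma\tau_\sigma\Big)\hat H .$$
Then $|\tilde H-H|\le cr$. Let $\tilde R_N$ be the $C^1$ map obtained from $R_N$ by replacing $H$ with $\tilde H$, and let
$$Z_N=\{w:\|\tilde R_N(w)\|_\infty\le r^2\}.$$
On $Z_N$ we have $\|R_N\|_\infty\le cr<\gamma$. In particular, $Z_N$ is compact.

Take $w\in Z_N$. Its entries within distance $\gamma$ of the points $w_\sigma$ form at most $C_\gamma(w)+1$ runs of consecutive indices. By (3), each run stays near a single $w_\sigma$. On a run $i\le k\le j$, put $m_k=\max\{|a_k|_\sigma,|b_k|_\sigma\}$. Applying (2) on both sides of $k$ gives
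$$m_k\le\vartheta\max\{m_{k-1},m_k,m_{k+1}\}+cr^2,\qquad i<k<j .$$
Let $L=\lceil2\log r/\log\vartheta\rceil$. Iterating $L$ times yields $|w_k-w_\sigma|\le c(\vartheta^L+r^2)<r$ for $i+L\le k\le j-L$. Hence
$$C_r(w)+1\le(2L+1)\big(C_\gamma(w)+1\big)\qquad\text{for }w\in Z_N.\tag{4}$$

**Step 2: The degree as a sum over words.** We use the integral formula for the degree [16]. If $R$ is $C^1$ near the closure of a bounded open set $\Omega$, and $\varphi$ is a continuous probability density with compact support in the component of the complement of $R(\partial\Omega)$ containing $0$, then
$$\deg(R,\Omega,0)=\int_\Omega\varphi(R)\det DR .$$

Fix three continuous probability densities supported in balls of radius $r^2$ about zero: one for the initial block, one for the blocks $\tilde H$, and one for the final block. Let $\varphi_N$ be their product over the $N+2$ blocks. By Lemma 1(i) and a linear homotopy, $\tilde R_N$ has degree one on large balls. Therefore
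$$\int\varphi_N(\tilde R_N)\det D\tilde R_N\,dw=1 .$$

Choose continuous functions $\chi_\sigma$ with values in $[0,1]$, equal to one on $\overline{\mathcal B}_r(w_\sigma)$ and supported in $\mathcal B_{2r}(w_\sigma)$. Put $\chi_*=1-\sum_\sigma\chi_\sigma$. For a word $\omega=\omega_0\cdots\omega_N$ over the alphabet $\Sigma\cup\{*\}$, define
$$I(\omega)=\int\prod_{k=0}^N\chi_{\omega_k}(w_k)\;\varphi_N(\tilde R_N)\det D\tilde R_N\,dw .$$
The integrand vanishes outside $Z_N$, and
$$\sum_{\omega\text{ of length }N+1}I(\omega)=1\qquad\text{for every }N.\tag{5}$$

**Step 3: Three rules for words.**

*(a) If $\omega$ has two adjacent distinct letters from $\Sigma$, then $I(\omega)=0$.* This follows from (3).

*(b) If $\omega_k=\omega_{k+1}=\sigma$ is not a saddle, then $I(\omega)=0$.* Where the cutoffs are nonzero, the block linking $w_k$ and $w_{k+1}$ is $S^{-1}(b_k,a_{k+1})$. Multiply this block by $S$. The first $(k+1)d+n-s$ equations then involve only the first $(k+1)d$ variables, and the other equations involve only the other variables. Since $s\ne n$, the Jacobian is singular.

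*(c) If $\sigma$ is a saddle, then for all words $\omega',\omega''$, possibly empty,*
$$I(\omega'\sigma\sigma\sigma\sigma\,\omega'')=\operatorname{ind}\sigma\cdot I(\omega'\sigma\sigma\sigma\,\omega'').$$
Let the four letters occupy the positions $k-1,\dots,k+2$. Replacing $\tilde H$ by $H_\sigma$ in the three blocks that link them leaves the integrand unchanged. The densities then force $w_k$ and $w_{k+1}$ to lie within $cr^2<r$ of $w_\sigma$. So the factors $\chi_\sigma(w_k)$ and $\chi_\sigma(w_{k+1})$ can be dropped. The same applies to the two linking blocks and the middle factor in the shorter word.

Now put
$$e=S^{-1}(b_k,a_{k+1}),\qquad\hat w=w_\sigma+T(a_k,b_{k+1}).$$
The three blocks become $H_\sigma(w_{k-1},\hat w)$, $e$ and $H_\sigma(\hat w,w_{k+2})$. Under an affine change of variables, an integral against a Jacobian determinant changes only by the orientation sign. We make three moves.

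- Passing from $(w_k,w_{k+1})$ to $(a_k,e,b_{k+1})$ contributes $\operatorname{sign}\det S$, because $T$ occurs twice.
- Since $a_k\in\mathbb R^n$, the variable $e$ and the block $e$ both occupy the positions $kd+n+1,\dots,kd+n+d$. They can be deleted from the Jacobian without changing its determinant, and the density of $e$ integrates to one.
- Passing from $(a_k,b_{k+1})$ to $\hat w$ contributes $\operatorname{sign}\det T$.

What remains is the integral for the shorter word. Lemma 2(i) now gives (c).

By the hypothesis on $\Sigma$, rules (b) and (c) imply
$$I(\omega'\sigma\sigma\sigma\sigma\,\omega'')=-I(\omega'\sigma\sigma\sigma\,\omega'')\qquad\text{for every }\sigma\in\Sigma.\tag{6}$$

**Step 4: Counting.** Let $K=\lfloor\bar N/5\rfloor-1$, and consider the $K+2$ horizons $N=\bar N-K-1,\dots,\bar N$. Each satisfies $N\ge\frac45\bar N\ge4K+4$. We claim that, for one of them, some $w\in Z_N$ has $C_r(w)>K$.

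Suppose not. By (a), for these horizons (5) involves only words with at most $K$ stars and no adjacent distinct letters from $\Sigma$. Such a word has at most $K+1$ maximal runs of letters from $\Sigma$. Shorten every run longer than three to length three. The resulting *reduced word* has length $\ell\le4K+3$, and by (6) the shortening multiplies $I$ by $(-1)^{N+1-\ell}$.

Let a reduced word have $j$ such runs of length three. If $j=0$, no word of length $N+1$ reduces to it. If $j\ge1$, exactly $\binom{N-\ell+j}{j-1}$ words do, and this is a polynomial in $N$ of degree $j-1\le K$. There are finitely many reduced words, and their integrals do not depend on $N$. Thus (5) reads
$$(-1)^Nq(N)=1$$
at $K+2$ consecutive integers, for a single polynomial $q$ of degree at most $K$. Then $q$ changes sign $K+1$ times, which is impossible. This proves the claim.

**Step 5: Returning to the game.** For the sequence $w$ just found, (4) gives $(2L+1)(C_\gamma(w)+1)\ge K+2\ge\bar N/5$. Lemma 1(ii) provides a priced GNE $u$ with $\|\pi\|_\infty\le cr\le\delta$ whose lift satisfies $\|\tilde w-w\|_\infty\le\gamma/2$. Hence $C_{\gamma/2}(\tilde w)\ge C_\gamma(w)$. Lemma 1(iv), applied with $\gamma/2$, yields
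$$\nu_\varepsilon(u)+1\ge\frac{\bar N}{5(2L+1)(l+1)} .$$
Since $r=r_0\delta$ and $\delta\le\frac12$, the number $L$ is at most a fixed multiple of $\log(1/\delta)$. This proves (i). For (ii), take $\delta=\min\{\frac12,\sqrt{2\mu\rho/\bar N}\}$, apply Lemma 1(iii), and decrease $\kappa$. $\square$

The hypotheses on $\Sigma$ do not involve the end penalties. The linear penalties of [2, Sec. 4.3] make the constant trajectory at a steady-state GNE an equilibrium. If that GNE is hyperbolic with index $-1$, however, no end penalty compatible with Assumptions 1 and 2 makes it a robust turnpike.

## 4 A Converse Result

The saddle property depends on the transient dynamics, whereas the index does not. We now show that, at regular interior equilibria, the steady-state game imposes no further obstruction.

**Definition 4 (Realization).** A *realization* of a steady-state game is a GNEP that satisfies Assumptions 1 and 2 and has the same input sets and the same functions $\bar\ell^v$. Its state dimension is arbitrary.

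We identify the steady states of different realizations through their inputs.

### 4.1 Realizing an equilibrium of index $+1$

We construct a game in which each agent responds only to the *future* inputs of the others. The coefficients come from the following lemma, proved in Appendix B. It is a version, with prescribed diagonal blocks, of the determinant condition known from delayed feedback control [13].

**Lemma 3 (Interpolation with fixed diagonal blocks).** *Let $\Xi$ be a real block matrix with $\det\Xi>0$ whose block diagonal part $D$ is positive definite. There is a real matrix polynomial $Q(z)=D+\sum_{j=1}^hQ_jz^j$, with $h\ge1$, such that all $Q_j$ have zero diagonal blocks, $Q(1)=\Xi$, and $Q(z)$ is invertible for $|z|\le1$.*

**Theorem 2 (Index $+1$ $\Rightarrow$ realizable turnpike).** *Let Assumptions 1 and 2 hold. Let $u_s\in\operatorname{int}\mathbb U$ satisfy $F(u_s)=0$ and $\det DF(u_s)>0$. There are a realization with linear dynamics and convex quadratic end penalties, and constants $c,\rho_0>0$, such that every variational $\rho$-GNE with $0\le\rho\le\rho_0$ satisfies*
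$$\sum_{k=0}^{N-1}|u_k-u_s|^2\le c\rho,\tag{7}$$
*for every horizon and every initial state. In this realization, $u_s$ is a quadratic robust turnpike for every compact $\mathbb X_0$.*

*Proof.* **Step 1: Construction.** Apply Lemma 3 to $\Xi=DF(u_s)$, whose diagonal blocks are positive definite. Put $E_1=Q_1-(\Xi-D)$ and $E_j=Q_j$ for $j\ge2$. These matrices have zero diagonal blocks and sum to zero. Define
$$\psi^v(\xi^v;y_1,\dots,y_h)=\bar\ell^v(\xi^v,y_1^{-v})+(\xi^v)^\top\Big(\sum_{j=1}^hE_jy_j\Big)^v .$$
This function does not depend on $y_1^v,\dots,y_h^v$.

Let the state be the shift register $x_k=(u_{k-h},\dots,u_{k-1})$, where the initial state supplies the inputs with negative index. Its system matrix is nilpotent, hence a contraction in a suitable norm. Take the costs
$$\ell^v(x_k,u_k)=\psi^v(u^v_{k-h};u_{k-h+1},\dots,u_k),\qquad V^v(x_N)=\frac\mu2\sum_{j=1}^h|u^v_{N-j}-u_s^v|^2 .$$
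At steady state the stage cost equals $\bar\ell^v$. Up to terms independent of $u^v$, the cost $J_N^v$ is a sum of one $\mu$-strongly convex function of each $u_k^v$. So this game is a realization.

**Step 2: Best responses.** Given $u\in\mathbb U^N$, set
$$\Psi_k(\xi)=\begin{cases}\sum_v\psi^v(\xi^v;u_{k+1},\dots,u_{k+h}),&k<N-h,\\[2pt] \frac\mu2|\xi-u_s|^2,&k\ge N-h,\end{cases}$$
and let $\hat u_k$ minimize $\Psi_k$ over $\mathbb U$. The sum in Definition 1 equals $\sum_k[\Psi_k(u_k)-\Psi_k(\hat u_k)]$. A variational $\rho$-GNE therefore satisfies
$$\|u-\hat u\|_2^2\le2\rho/\mu .\tag{8}$$
For $k\ge N-h$ we have $\hat u_k=u_s$, which proves (7) when $N\le h$. For $k<N-h$ we have $\hat u_k=\beta(u_{k+1},\dots,u_{k+h})$ for a fixed map $\beta$ with $\beta(u_s,\dots,u_s)=u_s$. By the implicit function theorem, $\beta$ is $C^1$ near this point, where its partial derivatives are $-D^{-1}Q_j$.

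**Step 3: Backward contraction.** Let $N>h$ and $Y_k=(u_k-u_s,\dots,u_{k+h-1}-u_s)$. The nonzero eigenvalues of the companion matrix of the linearized backward recursion are the reciprocals of the zeros of $\det Q$. This matrix is therefore Schur. In a suitable norm $|\cdot|_*$ there are $\vartheta<1$ and $\gamma>0$ such that
$$|Y_k|_*\le\vartheta|Y_{k+1}|_*+c|u_k-\hat u_k|\qquad\text{if }k<N-h\text{ and }|Y_{k+1}|_*\le\gamma .$$
By (8), $|Y_{N-h}|_*\le c\sqrt\rho$. For small $\rho$, backward induction gives $|Y_k|_*\le\gamma$ for all $k\le N-h$. Young's convolution inequality and (8) then give (7).

Finally, $\sum_k|x_k-x_s|^2\le h(|\mathbf x-x_s|^2+c\rho)$, where $x_s=(u_s,\dots,u_s)$. Together with (7), this bounds $\varepsilon^2\nu_\varepsilon(u)$ uniformly. $\square$

The end penalty is not essential to the formulation. Adding $V^v(f(x,u))-V^v(x)$ to the stage cost absorbs it and leaves the steady-state game unchanged.

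### 4.2 The characterization

A quadratic rate forces hyperbolicity, so the final result needs no genericity assumption.

**Theorem 3 (Realizable turnpike $\Leftrightarrow$ index $+1$).** *Let Assumptions 1 and 2 hold, and let $u_s\in\operatorname{int}\mathbb U$ be a steady-state GNE. The following are equivalent.*

*(i) $\det DF(u_s)>0$.*

*(ii) In some realization, $u_s$ is a quadratic robust turnpike.*

*(iii) In some realization, $u_s$ is hyperbolic and a robust turnpike.*

*Proof.* Theorem 2 gives (i)$\Rightarrow$(ii), and Theorem 1 gives (iii)$\Rightarrow$(i). It remains to show that a quadratic robust turnpike $\sigma$, with constants $\rho$ and $C_0$, is hyperbolic.

Suppose that $\mathcal P(\zeta)\xi=0$ with $|\zeta|=1$ and $\xi\ne0$, where $\xi$ is taken real if $\zeta$ is real. The input component $\xi_u$ is nonzero, because $\zeta I-A$ and $I-\zeta A^\top$ are invertible. For nonreal $\zeta$, the real-linear map $\eta\mapsto(\operatorname{Re}\eta,\operatorname{Re}\zeta\eta)$ is injective. In either case, there is $\gamma>0$ with
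$$\max\{|\operatorname{Re}(\zeta^i\xi_u)|,\ |\operatorname{Re}(\zeta^{i+1}\xi_u)|\}\ge2\gamma\qquad\text{for all }i.$$

Fix $\Lambda>2C_0/\gamma^2$, and let $t>0$ be small. By Lemma 1(i) and (ii), $R_N$ has a zero for every $N$, and this zero is the lift of a variational GNE. By Lemma 1(iv) and the turnpike property, for large $N$ it has an entry $w_j$ within distance $t$ of $w_\sigma$. Duplicate this entry, and insert between the two copies the points
$$w_\sigma+t\operatorname{Re}(\zeta^i\xi),\qquad i=1,\dots,\lceil\Lambda/t^2\rceil .$$
The new sequence has two residual blocks of size $O(t)$. It has at most $\Lambda/t^2$ further nonzero blocks, each of size $o(t)$ uniformly in $i$. Its residual therefore tends to zero in $\ell^2$ as $t\to0$.

By Lemma 1(ii) and (iii), the new sequence is at $\ell^2$ distance $o(1)$ from the lift of a variational $\rho$-GNE $\tilde u$. The two sequences differ by $\gamma t$ or more at only $o(t^{-2})$ indices. Consequently
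$$\frac{C_0}{\gamma^2t^2}\ge\nu_{\gamma t}(\tilde u)\ge\frac{\Lambda/2-o(1)}{t^2},$$
which contradicts the choice of $\Lambda$. $\square$

## 5 Examples

**Example 1 (Social cost does not select the turnpike).** Let $\mathbb U=[-2,2]^2$, $g(t)=(3t-t^3)/2$, and
$$\bar\ell^1=\tfrac12(u^1-u^2)^2+(u^2)^2,\qquad\bar\ell^2=\tfrac12\big(u^2-g(u^1)\big)^2+(u^1)^2 .$$
The best responses are $u^1=u^2$ and $u^2=g(u^1)$, and $\det DF=1-g'(u^1)$. There are three equilibria.

| Steady-state GNE | Social cost $\bar\ell^1+\bar\ell^2$ | $\det DF$ |
|---|---|---|
| $(0,0)$ | $0$ | $-1/2$ |
| $(1,1)$ and $(-1,-1)$ | $2$ | $1$ |

The origin minimizes both agents' costs globally. By Theorem 3, it is a quadratic robust turnpike in no realization. Each of the two worse equilibria is such a turnpike in some realization.

Root counting does not detect this. Consider the realization $f(x,u)=u$, $\ell^v=\bar\ell^v+\frac1{40}(u^v-x^v)^2$, $V^v=0$. At the origin and for $|z|=1$,
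$$\det G(z)=\Big(1+\tfrac1{20}|1-z|^2\Big)^2-\tfrac32<0 .$$
The origin is therefore a saddle, and only its index excludes it.

Strict dissipativity does not rank the steady-state GNEs either. In the realization of Theorem 2 at $u_s=(1,1)$, the only GNE is $u\equiv u_s$, and the state reaches $x_s$ in $h$ steps. Let $\ell=\ell^1+\ell^2$, and let $x_k$ be the trajectory from $x$ under this input. Then
$$\Lambda(x)=\sum_{k=0}^{h-1}\big[|x_k-x_s|^2-\ell(x_k,u_s)+\ell(x_s,u_s)\big]$$
is a continuous storage function for the strict dissipation inequality of [2, Def. 3]. This game is thus strictly dissipative at a socially worst steady-state GNE.

**Example 2 (Theorem 1 has the optimal order).** Let $E(y)=\frac12(y_2^2-y_1^2)+\frac14y_1^4$ on $\mathbb R^2$, and let $\phi$ be the time-one map of
$$\dot y=(\partial_2E,-\partial_1E)-E\,\nabla E .$$
Since $\dot E=-E|\nabla E|^2$ and $E$ is proper, $\phi$ is defined and smooth everywhere. The figure eight $\Gamma=E^{-1}(0)$ consists of the origin and two homoclinic orbits. The matrix $D\phi(0)$ has eigenvalues $\mathrm e^{\pm1}$.

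Take two agents with $u^v\in[-2,2]^2$ and
$$f(x,u)=u,\qquad\ell^v=\tfrac12|x^v-\phi(u^{-v})|^2,\qquad V^v=\tfrac12|x^v|^2 .$$
Assumptions 1 and 2 hold. At the origin, $\det G(z)=(1-\mathrm e^2z^2)(1-\mathrm e^{-2}z^2)$. The origin is hyperbolic with index $-1$, so Theorem 1 applies to $\Sigma=\{0\}$.

As long as the right-hand sides lie in the box, a priced GNE satisfies
$$u^v_{N-1}=-\pi^v_{N-1},\qquad u_k^v=\phi(u_{k+1}^{-v})-\pi_k^v .$$
Without prices, the only GNE is $u\equiv0$. Hence the exact turnpike property holds, and robustness cannot be dropped from Theorem 1.

Now let $\|\pi\|_\infty\le\delta$ with $\delta$ small. Read backward, the inputs form two interlaced sequences $y_{j+1}=\phi(y_j)+e_j$ with $|y_0|,|e_j|\le\delta$. On the compact forward invariant set $\{|E|\le\frac18\}$, the quantity $|\nabla E(y)|$ is comparable to $|y|$, and $|y|$ changes by a bounded factor in unit time. So on this set, for $|e|\le\delta$,
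$$|E(\phi(y)+e)|\le(1-c_1|y|^2)\,|E(y)|+c_2(\delta|y|+\delta^2),$$
where $c_1>0$ is chosen so that $c_1|y|^2\le1$.

It follows that $\{|E|\le\delta^{1/2}\}$ is invariant under the perturbed iteration. Indeed, if $|y|\ge\delta^{1/3}$, the gain $c_1|y|^2\delta^{1/2}$ exceeds the error term. If $|y|<\delta^{1/3}$, the left side is $O(\delta^{2/3})$. By the Morse lemma, this invariant set lies within $O(\delta^{1/4})$ of $\Gamma$, and so inside the box.

Since $\phi$ is Lipschitz on the box, for a small $c_3>0$ every block of $\lfloor c_3\log(1/\delta)\rfloor$ steps stays within $O(\delta^{1/8})$ of an exact orbit on $\Gamma$. Such orbits have a uniformly bounded number of points outside any fixed neighborhood of the origin. Thus for each $\varepsilon>0$ there is $C$ such that, for all small $\delta$, all $N$ and all these priced GNEs,
$$\nu_\varepsilon(u)\le C\Big(1+\frac N{\log(1/\delta)}\Big).$$
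This matches Theorem 1(i).

## 6 Conclusion

For the games considered here, the sign of one determinant decides whether an interior steady-state GNE can be a quadratic robust turnpike of some realization. A hyperbolic equilibrium of index $-1$ is not a robust turnpike, whatever its social cost and whichever admissible end penalty is used.

The results have three limits. The obstruction concerns approximate or slightly priced equilibria, and Example 2 shows that it fails for exact equilibria alone. The converse treats interior equilibria, and it changes both the dynamics and the transient costs. Finally, state constraints and unstable plants, including the numerical example of [2], are not covered. Extending the argument to them would require a counterpart of Lemma 1 with multiplier bounds that are uniform in the horizon.

## Appendix A: Proof of Lemma 1

*(i)* If $\|R_N(w)\|_\infty\le1$, every $u_k$ is within distance one of $\mathbb U\cup\{0\}$. The state recursion is a forward $\theta$-contraction with bounded forcing, so the states are bounded. The costate recursion is a backward $\theta$-contraction in the dual norm, so the costates are bounded too. The same argument bounds all lifts.

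It also bounds the zeros of $(1-t)w+tR_N(w)$, uniformly in $t\in[0,1]$. At such a zero, $u_k\in t\mathbb U$ for $k<N$, and the right-hand sides of both recursions and of the boundary conditions are multiplied by $t$. By homotopy invariance, $R_N$ has the degree of the identity.

*(ii)* Let $g_k=\operatorname{col}(\nabla_{u^v}\mathcal L^v(x_k,u_k,\lambda^v_{k+1}))_v$ and $\tilde u_k=\Pi(u_k-g_k)$ for $k<N$. Let $\tilde w$ be the lift of $\tilde u$, and define $\tilde g_k$ from $\tilde w$ in the same way. Then $\tilde g_k^v=\nabla_{u_k^v}J_N^v(\tilde u)$.

We have $\|\tilde u-u\|_p\le\|R_N(w)\|_p$. Subtract the state recursions of $w$ and $\tilde w$, and then their costate recursions. Contraction, Lipschitz continuity on bounded sets, and Young's inequality give
$$\|\tilde w-w\|_p+\|\tilde g-g\|_p\le c\|R_N(w)\|_p .$$
Put $\pi_k=g_k-\tilde g_k+\tilde u_k-u_k$. Then $-(\tilde g_k+\pi_k)=u_k-g_k-\tilde u_k$ lies in the normal cone of $\mathbb U$ at $\tilde u_k$. That is,
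$$\langle\tilde g+\pi,\hat u-\tilde u\rangle\ge0\qquad\text{for all }\hat u\in\mathbb U^N.\tag{9}$$
By convexity, (9) is equivalent to $\tilde u$ being a $\pi$-priced GNE.

*(iii)* By strong convexity and (9), the sum in Definition 1 at a priced GNE $\tilde u$ is at most
$$\langle\pi,\hat u-\tilde u\rangle-\frac\mu2\|\hat u-\tilde u\|_2^2\le\frac{\|\pi\|_2^2}{2\mu}.$$

*(iv)* Suppose that $k\le N-l$ and that $(x_j,u_j)$ is within $\varepsilon$ of $\Sigma$ for $k\le j<k+l$. For small $\varepsilon$, these pairs are all near the same $\sigma$, because the states in $\Sigma$ are distinct. The costate recursion gives $|w_k-w_\sigma|\le c(\varepsilon+\theta^l)$, which is at most $\gamma$ for suitable $\varepsilon$ and $l$. At most $l+l\nu_\varepsilon(u)$ indices $k$ fail the supposition. $\square$

## Appendix B: Proof of Lemma 3

Multiplying by $D^{-1}$, we may assume that $D=I$. The case of one block is trivial. Let $\mathcal M$ be the affine space of real matrices with identity diagonal blocks, and let $O\subset\mathcal M$ be the open subset where the determinant is positive.

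**Step 1: $O$ is connected.** We use the following fact twice. An open set is connected if its image under a coordinate projection is connected and its fibers are connected over a dense subset of that image. Indeed, a splitting into two nonempty open parts would give two open images. These must overlap, and every fiber over the overlap would be disconnected.

Put a smallest block first. Let its size be $p$, and let $q\ge p$ be the total size of the others. Write the elements of $\mathcal M$ as
$$\begin{pmatrix}I&X\\ Y&Z\end{pmatrix}.$$
Let $O_1$ be the projection of $O$ onto the pairs $(X,Z)$, and let $O_2$ be its projection onto $Z$.

Suppose that $Z$ is invertible and $X$ has rank $p$. Such pairs are dense. The determinant equals $\det Z\,\det(I-XZ^{-1}Y)$, and $Y\mapsto I-XZ^{-1}Y$ is an affine surjection onto $\mathbb R^{p\times p}$. The fiber of $O$ is the preimage of one component of $GL_p(\mathbb R)$, so it is nonempty and connected. It therefore suffices to show that $O_1$ is connected.

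With two blocks, $Z=I$, and taking $Y=0$ shows that $O_1$ contains every $X$. With more blocks, $q>p$, so the matrices $X$ of rank $p$ form a dense connected set. The fibers of $O_1$ over invertible $Z$ are then connected, and it suffices to show that $O_2$ is connected.

The set $O_2$ contains every invertible $Z$ with identity diagonal blocks. It also contains those of corank one: choosing $YX=\xi\eta^\top$ gives the determinant
$$\det(Z-\xi\eta^\top)=-\eta^\top\operatorname{adj}(Z)\,\xi,$$
which can be made positive.

Join $Z$ to $I$ by moving its off-diagonal entries to zero one at a time. The determinant at each vertex of this path is a polynomial in $Z$ that equals one at $Z=I$. So all vertices are invertible for a dense set of $Z$. For such $Z$, the determinant is affine and not identically zero on each edge. Any zero is thus simple, and the corank there is one. The path lies in $O_2$. Hence $O_2$ has a dense connected subset and is connected.

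**Step 2: From a path to a disc.** Since $O$ is open and connected, it contains a path from $I$ to $\Xi$. Bernstein approximation gives a real polynomial path $\Theta:[0,1]\to O$ with the same endpoints. The matrix $\Theta(\zeta)$ is invertible for all $\zeta$ in a complex neighborhood $\mathcal N$ of $[0,1]$.

For $0<\alpha<1$, let $g_\alpha(z)=1-(1-z)^\alpha$. On the closed unit disc, $(1-z)^\alpha$ has modulus at most $2^\alpha$ and argument at most $\alpha\pi/2$ in absolute value. For small $\alpha$, the function $g_\alpha$ therefore maps the closed disc into $\mathcal N$. Its Taylor coefficients are nonnegative and sum to one, and its constant term is zero.

A sufficiently long partial sum, divided by its value at $1$, is thus a real polynomial $g$ that maps the closed disc into $\mathcal N$ and satisfies $g(0)=0$ and $g(1)=1$. The polynomial $Q=\Theta\circ g$ has the required properties. $\square$
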